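# A Sharp Apriori Property for Approximate Frequent Itemsets: Algorithm and Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Frequent itemset mining owes its efficiency to the Apriori property, which is lost once a fraction of errors is tolerated. In an approximate frequent itemset (AFI), each supporting transaction may miss a fraction $\epsilon_r$ of the items, and each item may be absent from a fraction $\epsilon_c$ of those transactions. When $\epsilon_c\ge\epsilon_r$, the pruning threshold introduced with this model tends to zero as itemsets grow.

We determine how much of the Apriori property survives. Fix rational tolerances $0<\epsilon_r<1$ and $0<\epsilon_c\le1$, and let $\theta^*=1-\frac12\min\{1,\epsilon_c/\epsilon_r\}$. For every $\theta<\theta^*$, the items of any AFI can be ordered so that each prefix, apart from a bounded number at either end, meets the row tolerance in a fraction $\theta$ of the AFI's transactions. This is false for $\theta>\theta^*$. With a smaller positive fraction, still independent of the length, no prefix needs to be excluded.

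The same constant is the computational threshold. For fixed $\theta<\theta^*$, a polynomial-delay algorithm lists every AFI, and lists only itemsets that meet the row tolerance in at least $\theta$ times the required number of transactions. The degree of the polynomial depends on $\theta$ and the tolerances. For $\theta>\theta^*$, no output-polynomial algorithm does this unless P = NP.

## 1 Introduction

A transaction database is a binary matrix, and a frequent itemset is a block of 1s with many rows. Measurement errors break long blocks into short fragments. For this reason Liu, Paulsen, Sun, Wang, Nobel and Prins [13] proposed searching for blocks with a small fraction of 0s in every row and every column.

This model has an algorithmic cost. An exact frequent itemset can be reached from the empty set through other frequent itemsets, so a miner does polynomial work for each frequent itemset [1]. The subsets of an approximate block can have far less support than the block itself. To reach the block, a miner has to lower its threshold on the way. This paper determines how far.

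### 1.1 The Model

Let $D$ be an $n\times m$ binary matrix whose rows are transactions and whose columns are items. Put $z_t(i)=1-D(t,i)$. Then $Z_t(J)=\sum_{i\in J}z_t(i)$ is the number of 0s of transaction $t$ on the itemset $J$.

Throughout, $\epsilon_r\in(0,1)$ and $\epsilon_c\in(0,1]$ are fixed rationals, and $s=n\cdot minsup>0$. Transaction $t$ *supports* $J$ if $Z_t(J)\le\epsilon_r|J|$. We write $\operatorname{supp}(J)$ for the number of such transactions.

**Definition 1.1** ([13]). A nonempty sub-matrix $T\times I$ belongs to $\mathrm{AFI}(\epsilon_r,\epsilon_c)$ if every $t\in T$ supports $I$ and every item of $I$ has at most $\epsilon_c|T|$ zeros on $T$. The itemset $I$ is an *AFI* if this holds for some $T$ with $|T|\ge s$.

The case $\epsilon_c=1$ gives the strong error-tolerant itemsets (ETI) of Yang, Fayyad and Bradley [20].

### 1.2 Pruning Thresholds

Theorem 4.1 of [13], whose proof applies to sub-itemsets of any length, shows that every $k$-item subset $J$ of an AFI satisfies

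$$\operatorname{supp}(J)\ \ge\ s\left(1-\frac{k\epsilon_c}{\lfloor k\epsilon_r\rfloor+1}\right).\tag{1.1}$$

The algorithm of [13] prunes with this bound. In the basic case $\epsilon_r=\epsilon_c=\epsilon$, the factor in parentheses is below $1/(k\epsilon)$. Thus $s/10$ rows of 1s suffice to keep every itemset longer than $10/\epsilon$ above the threshold.

This decay cannot be avoided by a bound that covers all subsets. Suppose $k\epsilon$ is an integer. Let a fraction $1/(k\epsilon+1)$ of the rows have no zeros on $J$. Give each other row $k\epsilon+1$ zeros, spread evenly over the columns. Adding $\lceil1/\epsilon\rceil$ columns of 1s produces an AFI for which (1.1) is an equality.

A miner, however, needs only one route to each AFI. This suggests the following problem.

**Definition 1.2.** Let $0<\theta\le1$. A *$\theta$-miner* lists, without repetition, a family of itemsets that contains every AFI and whose members all satisfy $\operatorname{supp}(J)\ge\theta s$.

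The row tolerance is not relaxed in this definition. An algorithm that lists exactly the AFIs is a 1-miner.

### 1.3 Challenges and Contributions

We show that the best pruning factor along a single route, and the limit of efficient mining, are both equal to

$$\theta^*=1-\frac{\nu}{2},\qquad\text{where }\nu=\min\{1,\epsilon_c/\epsilon_r\}.\tag{1.2}$$

| Tolerances | Factor in (1.1) for large $k$ | Sharp factor $\theta^*$ |
|---|---|---|
| $\epsilon_c<\epsilon_r$ | tends to $1-\epsilon_c/\epsilon_r$ | $1-\epsilon_c/(2\epsilon_r)$ |
| $\epsilon_c=\epsilon_r$ | $O(1/k)$ | $1/2$ |
| $\epsilon_c>\epsilon_r$, including ETI | no pruning | $1/2$ |

There are three main results.

1. For $\theta<\theta^*$, every AFI can be reached in steps of bounded size through subsets that retain a fraction $\theta$ of its transactions. For $\theta>\theta^*$ this fails (Theorem 1).
2. For fixed $\theta<\theta^*$ there is a $\theta$-miner with polynomial delay (Theorem 4.1). When $s$ exceeds a constant multiple of $\log m$, everything it lists is itself an AFI for slightly relaxed parameters.
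3. For $\theta>\theta^*$, no $\theta$-miner runs in output-polynomial time unless P = NP, whatever search strategy it uses (Theorem 5.1).

The main difficulty lies in the first result. A random sub-itemset retains about the right fraction of transactions on average. But transactions can be strongly correlated, so the fraction need not be concentrated. Moreover, one nested sequence of subsets has to work at all lengths, and the number of length scales is unbounded.

### 1.4 Outline

Section 2 reviews earlier work. Section 3 presents the Apriori property, Section 4 the algorithm, and Section 5 the matching hardness result. Section 6 concludes. The appendix proves the ordering theorem on which Section 3 rests.

## 2 Background and Related Work

Several models keep an Apriori property by changing the patterns sought. Pei, Tung and Han [16] allow a fixed number of errors rather than a fraction. Seppänen and Mannila [18] require all subsets of a pattern to be dense. Cheng, Yu and Han [4] require an AFI to have some exact support, which noise destroys in long patterns.

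If only the overall density of a block is constrained, deleting its sparsest column preserves the constraint. Yang et al. [20] use this observation for weak ETIs. Uno and Arimura [19] obtain polynomial delay for a density-based model. Overall density, however, does not ensure that a constant fraction of the rows meet the tolerance, as the example in Section 1.2 shows.

For the two-sided proportional model, the closest result is (1.1). Poernomo and Gopalkrishnan [17] develop anti-monotone bounds and exact support counting. Liu and Poon [14] give heuristics and speed-ups, motivated by the NP-hardness of computing fault-tolerant support exactly. We know of no earlier length-independent pruning factor for $\epsilon_c\ge\epsilon_r$, and of no earlier sharp threshold for output-polynomial mining in this model.

Our ordering theorem is related to two classical subjects. The Steinitz lemma orders vectors so that their partial sums are short, whereas we need to control the signs of the coordinates. The Manickam–Miklós–Singhi problem [15] counts nonnegative subsets of one size for one sequence. The hardness threshold $1/2$ has a precedent in the agnostic learning of halfspaces [5, 8], where linear equations are also tested through random combinations. Other borrowed tools are credited where they are used.

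## 3 The Apriori Property in the Presence of Noise

A *prefix* of an ordered itemset is the set of its first $j$ items, for some $j$.

**Theorem 1.** *Let $\theta<\theta^*$ and $\delta>0$. There is an integer $B=B(\epsilon_r,\epsilon_c,\theta,\delta)$ with the following property. For every $T\times I\in\mathrm{AFI}(\epsilon_r,\epsilon_c)$, the items of $I$ can be ordered so that, for every prefix $J$ with $B\le|J|\le|I|-B$,*

1. *at least $\theta|T|$ transactions of $T$ support $J$;*
2. *at least $(1-\delta)|T|$ transactions of $T$ satisfy $Z_t(J)\le(\epsilon_r+\delta)|J|$.*

*Conversely, if $\theta>\theta^*$, there are a constant $B'$ and arbitrarily long AFIs in which condition 1 fails for every subset $J$ with $B'\le|J|\le|I|-B'$.*

Every prefix inherits the column constraint on $T$. In particular, for the prefixes in the theorem, the supporting transactions in $T$ form a block in $\mathrm{AFI}(\epsilon_r,\min\{1,\epsilon_c/\theta\})$.

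One cannot ask that these prefixes be AFIs with both tolerances unchanged. Take $\epsilon_r=\epsilon_c=1/2$ and two kinds of rows, with zeros on complementary halves of $I$. No subset of odd length greater than $|I|/2$ is then an AFI at any support.

Theorem 1 follows from a statement about arbitrary binary matrices. For a sub-matrix $T\times I$, define the error rate and the excess of a row by

$$e_t=Z_t(I)/|I|,\qquad U_t(J)=Z_t(J)-e_t|J|.$$

**Theorem 2.** *For all $\delta,\beta\in(0,1/2)$ there is an integer $B$ with the following property. Let $T\times I$ be any binary matrix, and let $T_1\subseteq T$ be any set of rows with $\beta\le e_t\le1-\beta$. Then $I$ can be ordered so that, for every prefix $J$ with $B\le|J|\le|I|-B$,*

*(a) $U_t(J)\le0$ for at least $|T_1|/2-5\delta|T|$ rows of $T_1$;*

*(b) $|U_t(J)|\le\delta|J|$ for at least $(1-\delta)|T|$ rows of $T$.*

The constant $B$ depends on neither dimension of the matrix. The full proof is in the appendix. Its plan is as follows.

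A uniformly random order does not work: if all rows are equal, a random prefix fails (a) about half the time. We therefore split the items into a bounded number of classes, within which the rows are nearly uncorrelated. The number of items taken from each class is chosen deliberately, and only the choice within each class is random.

This makes failure unlikely at any one length scale. A union bound over the scales would make the constants depend on $|I|$. Instead we show that the random prefix forgets its past quickly enough for failures not to accumulate.

**Proof of Theorem 1.** Choose $0<\delta_1\le\min\{\delta,\epsilon_r/2\}$ so small that

$$1-\tfrac12\min\Big\{1,\frac{\epsilon_c}{\epsilon_r-\delta_1}\Big\}-6\delta_1\ge\theta .$$

Let $T_1=\{t\in T:e_t>\epsilon_r-\delta_1\}$. The average of $e_t$ over $T$ is at most $\epsilon_c$, so $|T_1|/|T|\le\min\{1,\epsilon_c/(\epsilon_r-\delta_1)\}$. Apply Theorem 2 with $\delta_1$ and $\beta=\min\{\epsilon_r/2,1-\epsilon_r\}$.

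Since $e_t\le\epsilon_r$, condition 2 follows from (b). Every row counted in (a) supports $J$, and so does every row outside $T_1$ that is counted in (b). The number of supporting rows is therefore at least

$$\tfrac12|T_1|-5\delta_1|T|+(|T|-|T_1|)-\delta_1|T|\ \ge\ \theta|T|.$$

For the converse, let $|I|=k$ with $\epsilon_rk$ an integer. Let a fraction $\nu$ of the rows run equally often through all patterns with exactly $\epsilon_rk$ zeros, and let the remaining rows be all 1s. Each column has error rate $\nu\epsilon_r\le\epsilon_c$, so the matrix is an AFI.

For a random row of the first kind, $Z_t(J)$ is hypergeometric with mean $\epsilon_r|J|$. As $\min\{|J|,k-|J|\}\to\infty$, the central limit theorem (Fact 1 in the appendix) shows that the fraction of all rows supporting $J$ tends to $1-\nu+\nu/2=\theta^*$. ∎

At the price of a smaller constant, the two ends can be included.

**Corollary 1.** *There is $\alpha=\alpha(\epsilon_r)>0$ such that every $T\times I\in\mathrm{AFI}(\epsilon_r,\epsilon_c)$ has an ordering of $I$ in which every prefix is supported by at least $\alpha|T|$ transactions of $T$.*

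**Proof.** Suppose a row supports $J$ and $J'\supseteq J$. Order $J'\setminus J$ so that the row's 1s come first. Along this order the slack $\epsilon_r|\cdot|-Z_t(\cdot)$ rises and then falls, so the row supports every intermediate set.

Take $B$ from Theorem 1 with $\epsilon_c=1$, $\theta=1/3$ and $\delta=1$. If $|I|\le2B$, at least $4^{-B}|T|$ rows agree on $I$, and we apply the observation to $\emptyset\subseteq I$.

Otherwise, start from the order of Theorem 1. At least $2^{-B}|T|/3$ rows support the prefix of length $B$ and agree on it. Reorder the first $B$ items for these rows. Likewise, at least $2^{-B}|T|/3$ rows support the prefix of length $|I|-B$ and agree on the last $B$ items. They also support $I$, so we reorder the last $B$ items for them. Thus $\alpha=4^{-B}/3$ suffices. ∎

Consequently, level-wise search with the fixed threshold $\alpha s$ misses no AFI, provided a candidate is generated whenever *one* of its immediate subsets survives. This search makes at most $m$ support counts per surviving itemset.

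## 4 AFI Mining Algorithm

### 4.1 Mining with Polynomial Delay

Fix rationals $0<\theta<\theta^*$ and $0<\delta\le1/4$. A *weighting* for an itemset $J$ is a vector $y\in[0,1]^n$ whose total $W=\sum_ty_t$ satisfies

$$W\ge s,\qquad \sum_ty_tz_t(i)\le\epsilon_cW\quad\text{for all }i\in J.\tag{4.1}$$

**Definition 4.1.** An itemset $J$ is *admissible* if it has a weighting in which

- the transactions supporting $J$ have weight at least $\theta W$, and
- the transactions with $Z_t(J)\le(\epsilon_r+\delta)|J|$ have weight at least $(1-\delta)W$.

Admissibility is decided by one linear program. Let $B$ be the constant of Theorem 1.

```
Algorithm 1
Input:  D, minsup
Output: a family of admissible itemsets containing every AFI

mark the empty set and put it in a queue
while the queue is not empty
    remove an itemset J, and output it if it is nonempty
    for each unmarked J' ⊃ J with |J' \ J| ≤ 2B
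        if J' is admissible, mark J' and put it in the queue
```

**Theorem 4.1.** *For fixed $\epsilon_r$, $\epsilon_c$, $\theta<\theta^*$ and $\delta$, Algorithm 1 is a $\theta$-miner with polynomial delay. If $s>3\delta^{-2}\ln(2m+2)$, then every itemset it lists forms a block in $\mathrm{AFI}(\epsilon_r+\delta,\epsilon_c+6\delta)$ with at least $(1-2\delta)s$ transactions.*

**Proof.** Store the marked itemsets in a trie. Between consecutive outputs, the algorithm solves at most $(m+1)^{2B}$ linear programs. Since $y_t\le1$, every admissible itemset has $\operatorname{supp}(J)\ge\theta s$.

Let $I$ be an AFI with transaction set $T$. The indicator vector of $T$ shows that $I$ is admissible. If $|I|\le2B$, then $I$ is reached from the empty set. Otherwise, by Theorem 1, the same vector shows that the prefixes of lengths $B,\dots,|I|-B$ are admissible. They are reached in turn, and $I$ is reached from the last of them.

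For the final claim, take a weighting witnessing that $J$ is admissible. Select each transaction with $Z_t(J)\le(\epsilon_r+\delta)|J|$ independently with probability $y_t$. Consider the number selected, and the number of selected zeros in each column of $J$. Each is a sum of independent indicators with mean at most $W$. By Bernstein's inequality, each deviates from its mean by more than $\delta W$ with probability at most $2e^{-\delta^2W/3}$.

There are at most $m+1$ such counts. Hence some selection has at least $(1-2\delta)W$ rows and at most $(\epsilon_c+\delta)W$ zeros per column. Finally, $(\epsilon_c+\delta)/(1-2\delta)\le\epsilon_c+6\delta$. ∎

### 4.2 A Depth-First Variant

Algorithm 1 stores its output, and our proof gives no practical value of $B$. We add a simpler procedure, in the depth-first direction suggested at the end of [13]. It is not a $\theta$-miner, because it controls the rows only up to a relaxed tolerance. It replaces the average density of [19, 20] by a higher moment.

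Fix an integer $d\ge1$. Call $J$ *$d$-balanced* if it has a weighting with

$$\sum_ty_t\binom{Z_t(J)}d\le\epsilon_r^d\binom{|J|}dW.\tag{4.2}$$

**Proposition 4.1.** *Every AFI is $d$-balanced. The $d$-balanced itemsets can be listed depth-first in polynomial space, using $O(m^2)$ linear programs per itemset. Under a weighting satisfying (4.2), the transactions with $Z_t(J)\ge(\epsilon_r+\delta)|J|+d$ have weight at most $(\epsilon_r/(\epsilon_r+\delta))^dW$.*

**Proof.** For $d\le Z\le j$ we have

$$\Big(\frac{Z-d}{j}\Big)^d\le\binom Zd\Big/\binom jd\le\Big(\frac Zj\Big)^d.$$

The upper bound gives the first claim, and the lower bound gives the last.

If $|J|>d$, then

$$\sum_{i\in J}\binom{Z_t(J\setminus\{i\})}d=(|J|-d)\binom{Z_t(J)}d,\qquad |J|\binom{|J|-1}d=(|J|-d)\binom{|J|}d.$$

So some item can be deleted while keeping (4.2) with the same weights. If $|J|\le d$, any item can be deleted. Define the parent of a nonempty $d$-balanced itemset by deleting the smallest item that leaves a $d$-balanced itemset. Reverse search [2] traverses the resulting tree, and finds the children of a node with $O(m^2)$ tests. ∎

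## 5 Hardness above the Threshold

**Theorem 5.1.** *Fix $\theta\in(\theta^*,1]$ and a rational $minsup\in(0,1]$. There is a constant $B$ for which it is NP-hard to distinguish the following cases:*

- *(Yes) $D$ has an AFI with more than $B$ items.*
- *(No) Every itemset $J$ with more than $B$ items has $\operatorname{supp}(J)<\theta s$.*

*Consequently, unless P = NP, no $\theta$-miner runs in time polynomial in $n$, $m$ and the number of itemsets with $\operatorname{supp}(J)\ge\theta s$.*

The consequence follows by a standard argument [12]. In the No case there are at most $(m+1)^B$ such itemsets, so the miner stops within a known polynomial time. Run it for that long. Answer Yes if it has not stopped or has listed an itemset with more than $B$ items.

### 5.1 A System of Equations

We reduce from Exact Cover by 3-Sets, which is NP-complete even when each element lies in at most three sets [7, problem SP2]. Let the elements be $1,\dots,q$. We may assume that each lies in some set and that $q$ exceeds any given constant.

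For each element $e$, each set $S$ and each *layer* $j\in\{1,\dots,q\}$, introduce 0/1 variables $u_{e,j}$ and $x_{S,j}$. Whenever the indices are in range, impose

$$u_{e,j}=u_{e+1,j},\qquad u_{e,j}=u_{e,j+1},\qquad \sum_{S\ni e}x_{S,j}=u_{e,j}.\tag{5.1}$$

Each equation equates the sums over two disjoint nonempty sets of variables, with at most four variables in all. Each variable occurs in at most five equations. An exact cover gives a solution in which every $u_{e,j}$ is 1.

**Lemma 5.1.** *If there is no exact cover, an assignment with $N$ ones violates at least $\min\{q,\sqrt{N/7}\}$ equations.*

**Proof.** Suppose $V<q$ equations are violated. In a layer with no violated equation of the first or third kind, the $u$-variables are equal. They must be 0, since otherwise the layer describes an exact cover. So at most $V$ layers contain a $u$-variable equal to 1, and some layer contains none.

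By the equations of the second kind, at most $V$ elements $e$ then have some $u_{e,j}=1$. Hence at most $V^2$ of the $u$-variables equal 1. Every $x$-variable equal to 1 occurs in an equation of the third kind that is violated or has right side 1. Thus $N\le V^2+3(V+V^2)\le7V^2$. ∎

We also need a standard consequence of the method of moments.

**Lemma 5.2.** *For all $M,\delta>0$ there are $\ell$ and $V_0$ with the following property. A sum of $\ell$-wise independent, mean-zero variables bounded by $M$, with total variance at least $V_0$, is nonpositive with probability at most $1/2+\delta$.*

**Proof.** Otherwise take counterexamples in which $\ell$ and the variance tend to infinity. Each fixed moment of the standardized sum eventually equals the corresponding moment for independent summands. Since the summands are bounded, these moments tend to the standard normal moments. So the standardized sums tend to the standard normal law, a contradiction. ∎

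### 5.2 The Database

Write $\epsilon_r=a/b$ with integers $1\le a<b$. Choose $\delta>0$ with $\theta^*+2\delta<\theta$, and take $\ell$ and $V_0$ from Lemma 5.2 with $M=3b$. Each variable $v$ gives $b$ items $(v,1),\dots,(v,b)$.

A random row is generated in two stages.

*Stage 1.* Give each equation a uniform bit, these bits being 34-wise independent. An equation is *active* if its bit is 1 and all other equations sharing a variable with it have bit 0. There are at most 16 such other equations. Active equations have no variables in common.

Partition the items into *groups*, each divided into $b$ *parts*:

- A variable $v$ in no active equation gives one group, with parts $\{(v,1)\},\dots,\{(v,b)\}$.
- An active equation with sides $A$ and $A'$ gives two groups. One has parts $A\times\{1\},A'\times\{2\},\dots,A'\times\{b\}$. The other is obtained by exchanging $A$ and $A'$.

*Stage 2.* In every group choose $a$ of the $b$ parts uniformly. The items in the chosen parts get 0, and the others get 1. The choices are made for all potential groups, $\ell$-wise independently, and independently of Stage 1.

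Both stages can be realized on uniform sample spaces of polynomial size. Use a random polynomial of bounded degree over a finite field [11] for each prime factor, counted with multiplicity, of the size of the range. Create one *test row* for each point of the product space. Every item is 0 in exactly a fraction $\epsilon_r$ of the test rows.

After replicating the test rows a constant number of times, add rows of 1s so that the test rows form a fraction $\nu$ of the resulting set $T$. Then add rows of 0s so that $T$ forms a fraction $minsup$ of the database. Thus $s=|T|$. The rows of 0s support no nonempty itemset.

### 5.3 Proof of Theorem 5.1

Suppose an exact cover exists. Let $I$ consist of all items of the variables that equal 1 in the corresponding solution of (5.1). In every group, the $b$ parts contain equally many items of $I$. So every test row has exactly $\epsilon_r|I|$ zeros on $I$. Every column has error rate $\nu\epsilon_r\le\epsilon_c$ on $T$. Hence $I$ is an AFI, and $|I|\ge q^2$.

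Now suppose there is no exact cover, and let $|J|>B$. Assign 1 to each variable that has an item in $J$. By Lemma 5.1, this assignment violates $V\ge\min\{q,\sqrt{B/(7b)}\}$ equations.

Call a variable *split* if $J$ contains some but not all of its items. A *defect* is either a split variable or a violated equation with no split variable. The number $N$ of defects is at least $V/5$.

Associate an event with each defect. For a variable, the event is that all equations containing it have bit 0. For an equation, the event is that it is active. Each event depends on at most 17 bits and has probability at least $2^{-17}$. Each bit is involved in at most 21 events, and two events with no common bit are independent. The number of events that occur therefore has variance $O(N)$. By Chebyshev's inequality it is at least $2^{-18}N$, except with probability $O(1/N)$. Each event that occurs gives a different group whose parts contain unequal numbers of items of $J$.

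Condition on Stage 1. Then $Z_t(J)-\epsilon_r|J|=\sum_gY_g$, where for each group $g$

$$Y_g=\sum_{\text{parts }P\text{ of }g}|P\cap J|\,\big(\mathbf 1[P\text{ is chosen}]-a/b\big).$$

These variables are $\ell$-wise independent, have mean zero, and are bounded by $3b$. If the numbers $|P\cap J|$ are not all equal, then $Y_g$ is not constant. Only finitely many distributions are possible, so its variance is then at least a positive constant depending on $b$.

Choose $B$ large, and then require $q>B$. With probability at least $1-\delta$ over Stage 1, the total variance is at least $V_0$. By Lemma 5.2, at most a fraction $1/2+2\delta$ of the test rows support $J$. Therefore

$$\operatorname{supp}(J)\le\big(1-\nu+\nu(\tfrac12+2\delta)\big)s\le(\theta^*+2\delta)s<\theta s.\qquad∎$$

## 6 Conclusion

Some subsets of a long AFI may have almost no support, but there is always a chain of subsets that keeps a constant fraction of it. When steps of bounded size are allowed, the threshold for that fraction is $1-\frac12\min\{1,\epsilon_c/\epsilon_r\}$. Unless P = NP, the same number separates the support guarantees that an output-polynomial miner can give from those it cannot.

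These results are theoretical, and we make no claim about the practical speed of Algorithm 1. We leave open the boundary case $\theta=\theta^*$, the best constant in Corollary 1, and whether Theorem 4.1 can be achieved in polynomial space.

## 7 Appendix

We prove Theorem 2 using three classical facts.

**Fact 1** ([9]). Consider samples drawn without replacement from populations of uniformly bounded numbers. If the variance of the sample sum tends to infinity, the standardized sum tends to the standard normal law.

**Fact 2** ([10, Theorems 2 and 4]). Draw independent samples without replacement, of total size at most $L$, from populations that each have mean zero and range at most 1. The sum of all sampled values exceeds $u$ in absolute value with probability at most $2e^{-2u^2/L}$.

**Fact 3** (Gaussian covariance inequality). If $(X,Y)$ is Gaussian and $\varphi$ has Lipschitz constant $C$, then $|\operatorname{Cov}(\varphi(X),\varphi(Y))|\le C^2|\operatorname{Cov}(X,Y)|$.

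### 7.1 Three Lemmas

Let $k=|I|$ and $\langle f,g\rangle=\frac1k\sum_{i\in I}f(i)g(i)$. Given a partition of $I$ into classes, let $r_t(i)$ be $z_t(i)$ minus the mean of $z_t$ on the class of $i$. The first lemma is an energy-increment argument of the kind used in [3, 6].

**Lemma 1.** *For every $\lambda\in(0,1)$ there is $\kappa>0$ such that the columns of any binary matrix $T\times I$ can be partitioned into classes of size at least $\kappa k$ with*

$$\frac1{|T|^2}\sum_{t,u\in T}|\langle r_t,r_u\rangle|\le\lambda .$$

**Proof.** Start with one class. While the displayed average exceeds $\lambda/2$, some row $u$ has $\frac1{|T|}\sum_t\langle r_t,r_u\rangle^2>\lambda^2/4$. Split every class according to $z_u$.

The old $r_u$ is constant on the new classes and has norm at most 1. Each new $r_t$ is the old one minus its projection onto the functions constant on the new classes. So $\langle r_t,r_t\rangle$ falls by at least $\langle r_t,r_u\rangle^2$. The average of $\langle r_t,r_t\rangle$ starts at no more than $1/4$, so the process stops with at most $K_0=2^{1/\lambda^2}$ classes.

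Put $\kappa=\lambda/(8K_0)$, and merge all classes smaller than $\kappa k$ into the largest class. At most $\lambda k/8$ items move. The absolute changes in $r_t$ sum to at most $\lambda k/8$ over the moved items, and to at most $\lambda k/8$ over the receiving class. Since $|r_t|\le1$, each inner product changes by at most $\lambda/2$. ∎

The *maximal correlation* of random variables $V$ and $V'$ is the supremum of the correlation between $f(V)$ and $g(V')$ over all functions $f$ and $g$. The next bound follows from a standard coupling.

**Lemma 2.** *Independently in each class $c$, choose a uniform subset of size $b_c\ge1$, and inside it a uniform subset of size $a_c$. Let $J'$ and $J\subseteq J'$ be the respective unions over the classes. The squared maximal correlation of $J$ and $J'$ is at most $\max_ca_c/b_c$.*

**Proof.** Define $Pf(J)=\mathbb E[f(J')\mid J]$ and $Qg(J')=\mathbb E[g(J)\mid J']$. These operators are adjoint. The squared maximal correlation is the largest eigenvalue of $QP$ on mean-zero functions.

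Let $L(f)$ be the largest change in $f$ caused by transposing two items of one class. Applying the same transposition to $J$ and $J'$ shows that $L(Pf)\le L(f)$.

Now fix $J'$ and transpose $i\in J'$ with $i'\notin J'$, both in class $c$. This changes $J$ only when $i\in J$, which has probability $a_c/b_c$. Hence $L(Qg)\le\max_c(a_c/b_c)\,L(g)$.

A nonzero mean-zero eigenfunction $f$ has $L(f)>0$, because transpositions connect all values of $J'$. Its eigenvalue is therefore at most $\max_ca_c/b_c$. ∎

The third lemma replaces the union bound over scales. Its hypothesis does not involve $N$.

**Lemma 3.** *Let $V_0,\dots,V_N$ be finitely valued random variables, with consecutive ones having maximal correlation at most $\rho<1$. For each $j$, let certain values of the pair $(V_j,V_{j+1})$ be called good. If each pair fails to be good with probability at most $(1-\rho)/4$, then there are values $v_0,\dots,v_N$ all of whose consecutive pairs are good.*

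**Proof.** Call a value of $V_j$ reachable if it ends such a sequence $v_0,\dots,v_j$. We show by induction that $V_j$ is reachable with probability at least $1/2$. This is clear for $j=0$.

Suppose $V_j$ is reachable with probability $x\ge1/2$, while $V_{j+1}$ is unreachable with probability $y>1/2$. The two events occur together with probability at least

$$xy-\rho\sqrt{x(1-x)y(1-y)}\ \ge\ (1-\rho)xy\ >\ (1-\rho)/4 .$$

When both occur the pair is not good, which contradicts the hypothesis. ∎

### 7.2 Proof of Theorem 2

**Constants.** Put $\gamma=\delta\sqrt\beta/4$. Choose $\eta>0$ so small that

$$\eta\le\frac{\delta\gamma^2}{4},\qquad \frac4\delta\,e^{-\gamma^2/(32\eta)}\le\frac{\eta}{100}.\tag{7.1}$$

In particular $\eta\le\delta/6$. Apply Lemma 1 with $\lambda=\eta\gamma^2\delta^2/100$. This gives classes $C_1,\dots,C_K$ of sizes $k_c=p_ck$, with $p_c\ge\kappa$ and $K\le1/\kappa$.

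Finally, let $B=2B_0$, where $B_0$ is a large integer. We may assume $k\ge2B$, since otherwise there is nothing to prove. Constants in $O(\cdot)$ depend only on $\delta$ and $\beta$. The notation $o(\cdot)$ refers to $B_0\to\infty$, uniformly over the matrix and over all rows and lengths considered.

**Step 1: Choosing the class proportions.** Let $\mu_t(c)$ be the mean of $z_t$ on $C_c$, minus $e_t$. Let $\sigma_t^2=\langle r_t,r_t\rangle$. Then

$$\sum_cp_c\mu_t(c)=0,\qquad \sum_cp_c\mu_t(c)^2+\sigma_t^2=e_t(1-e_t).\tag{7.2}$$

Let $\varphi$ equal 1 on $(-\infty,-4\gamma]$, equal 0 on $[-3\gamma,\infty)$, and be linear in between. Let $G$ be standard normal. For $h\in\mathbb R^K$ define

$$\Delta_t=\sum_ch_c\mu_t(c),\qquad \Psi(h)=\frac1{|T|}\sum_{t\in T_1}\mathbb E\,\varphi(\Delta_t+\sigma_tG).$$

For the moment, draw the $h_c$ independently from $N(0,p_c)$. By (7.2), $\Delta_t+\sigma_tG$ is then centered normal with variance $e_t(1-e_t)$. For $t\in T_1$ this variance is at least $\beta/2$, so the variable lies below $-4\gamma$ with probability at least $\frac12-4\gamma/\sqrt{\pi\beta}\ge\frac12-\delta$.

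Also $\mathbb E\sum_ch_c^2=1$, so $\sum_ch_c^2>1/\delta$ with probability at most $\delta$. Since $0\le\Psi\le1$, we can fix a vector $h$ with

$$\sum_ch_c^2\le\frac1\delta,\qquad \Psi(h)\ge\frac{|T_1|}{2|T|}-2\delta.\tag{7.3}$$

This one vector is used at every length. Note that $\Delta_t=O(1)$.

**Step 2: A random chain.** Form a grid from the numbers $(k/2)(1+\eta)^{-j}$, $j\ge0$, that are at least $B_0$, together with their reflections under $x\mapsto k-x$. For a grid point $x$ put

$$v(x)=\frac{x(k-x)}{k},\qquad n_c(x)=\Big\lfloor p_cx+h_c\sqrt{v(x)}\Big\rfloor .$$

Let $x<x'$ be consecutive grid points. Write $v=v(x)$, $v'=v(x')$ and $w=\min\{x,k-x'\}\ge B_0$. Then

$$x'-x=\eta w,\qquad \frac w2\le v,v'\le(1+\eta)w,\qquad |v'-v|\le\eta w.\tag{7.4}$$

Moreover $n_c(x)=p_cx+O(\sqrt w)$, and likewise at $x'$. For large $B_0$ it follows that $0<n_c(x)<n_c(x')<k_c$.

Order each class uniformly and independently at random. Let $J(x)$ consist of the first $n_c(x)$ items of each class $C_c$. These sets are nested, and $|J(x')\setminus J(x)|\le2\eta w$ for large $B_0$. Define

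$$R_t(x)=\sum_{i\in J(x)}r_t(i),\qquad X_t(x)=\Delta_t+\frac{R_t(x)}{\sqrt{v(x)}}.$$

By (7.2),

$$U_t(J(x))=\sum_cn_c(x)\mu_t(c)+R_t(x)=\sqrt{v(x)}\,X_t(x)+O(1).\tag{7.5}$$

Call a value of the nested pair $(J(x),J(x'))$ *good* if the following hold:

(i) $\frac1{|T|}\sum_{t\in T_1}\varphi(X_t(x))\ge\Psi(h)-\delta$;

(ii) $|X_t(x')-X_t(x)|\le\gamma$ for all but at most $\delta|T|$ rows;

(iii) $|R_t(x)|\le w^{2/3}$ for all but at most $\delta|T|$ rows.

**Step 3: Each pair is usually good.** The variables $R_t(x)$ have mean zero. The covariance formula for sampling without replacement gives

$$\operatorname{Cov}(R_t(x),R_u(x))=\sum_c\frac{n_c(x)(k_c-n_c(x))}{k_c(k_c-1)}\sum_{i\in C_c}r_t(i)r_u(i)=v\big(\langle r_t,r_u\rangle+o(1)\big),\tag{7.6}$$

because each coefficient equals $(1+o(1))v/k$.

Compare $(X_t(x),X_u(x))$ with the Gaussian pair that has means $\Delta_t,\Delta_u$, variances $\sigma_t^2,\sigma_u^2$ and covariance $\langle r_t,r_u\rangle$. We claim that the expectations of any fixed bounded continuous function under the two laws differ by $o(1)$.

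If not, take a sequence of counterexamples with $B_0\to\infty$. Pass to a subsequence on which $K$ is constant, the means converge, and the covariance matrix contributed by each class, divided by $v$, converges. Within a class, every linear combination of the two sums, divided by $\sqrt v$, tends to a normal law. This follows from Fact 1 if the limiting variance is positive, and from Chebyshev's inequality if it is zero. The classes are independent. By the Cramér–Wold theorem and (7.6), both pairs tend to the same Gaussian law, which is a contradiction.

It follows that the left side of (i) has mean $\Psi(h)+o(1)$. By the claim, Fact 3 and Lemma 1, its variance is at most $\lambda/\gamma^2+o(1)$. Chebyshev's inequality shows that (i) fails with probability at most $\eta/100+o(1)$.

For (ii), write

$$X_t(x')-X_t(x)=\frac{\big(R_t(x')-R_t(x)\big)-\big(\sqrt{v'/v}-1\big)R_t(x)}{\sqrt{v'}} .$$

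By (7.4), $|\sqrt{v'/v}-1|\le2\eta$. So if the left side exceeds $\gamma$ in absolute value, then $|R_t(x')-R_t(x)|$ or $2\eta|R_t(x)|$ exceeds $\gamma\sqrt{w/8}$.

The difference $R_t(x')-R_t(x)$ is a sum over at most $2\eta w$ sampled items. Up to sign, $R_t(x)$ is the sum of $r_t$ over the smaller of $J(x)$ and its complement, which has at most $2w$ items. Fact 2 bounds the two probabilities by $2e^{-\gamma^2/(8\eta)}$ and $2e^{-\gamma^2/(32\eta^2)}$. By Markov's inequality and (7.1), condition (ii) fails with probability at most $\eta/100$.

Finally, $R_t(x)$ has variance $O(w)$. So Chebyshev's and Markov's inequalities show that (iii) fails with probability $o(1)$. For large $B_0$, each pair is therefore good except with probability at most $\eta/16$.

**Step 4: All scales at once.** If $x'\le k/2$, then $n_c(x)/n_c(x')=1/(1+\eta)+o(1)$. If $x\ge k/2$, the same estimate holds for $(k_c-n_c(x'))/(k_c-n_c(x))$. Apply Lemma 2 to the two sets in the first case, and to their complements in the second. The maximal correlation of $J(x)$ and $J(x')$ is then at most

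$$(1+\eta)^{-1/2}+o(1)\le1-\eta/4 .$$

Lemma 3, with $\rho=1-\eta/4$, now gives one set for each grid point such that all consecutive pairs are good. In particular the sets are nested. For large $B_0$, the first has at most $B$ items and the last omits at most $B$ items.

**Step 5: Filling the gaps.** Let $J\subset J'$ be a consecutive pair from Step 4, and put $L=|J'\setminus J|\le2\eta w$. By (i) and (7.3), at least $|T_1|/2-3\delta|T|$ rows of $T_1$ have $X_t(x)<-3\gamma$. By (ii), all but $\delta|T|$ of these also have $X_t(x')<-2\gamma$. For large $B_0$, (7.4) and (7.5) then give

$$\max\{U_t(J),U_t(J')\}\le-\gamma\sqrt{w/2}\tag{7.7}$$

for at least $|T_1|/2-4\delta|T|$ rows of $T_1$.

We order $J'\setminus J$ by the classical greedy rule for Euclidean vectors. For $i\in J'\setminus J$ define $g_i\in\mathbb R^T$ by

$$g_i(t)=z_t(i)-Z_t(J'\setminus J)/L .$$

These vectors sum to zero, and each has root-mean-square norm at most 1. At every stage the unused vectors sum to the negative of the current partial sum. So one of them has a nonpositive inner product with that partial sum, and we take it next. Every partial sum then has mean square at most $L$.

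Let $J''$ be $J$ together with the first $j$ items of this order. Then

$$U_t(J'')=\Big(1-\frac jL\Big)U_t(J)+\frac jL\,U_t(J')+\sum_{i\in J''\setminus J}g_i(t).$$

The last term exceeds $\gamma\sqrt{w/2}$ for at most a fraction $2L/(\gamma^2w)\le4\eta/\gamma^2\le\delta$ of the rows. Together with (7.7), this proves (a) for $J''$.

For a row satisfying the bound in (iii), equation (7.5) gives $U_t(J)=o(w)$. Also $|J''|\ge|J|\ge w/2$. Hence

$$|U_t(J'')|\le o(w)+L\le3\eta w\le\delta|J''|,$$

which proves (b).

Order the items of the first set, and the items outside the last set, arbitrarily. Every prefix whose length lies between $B$ and $k-B$ is one of the sets $J''$, so the proof is complete. ∎
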